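# Market Selection with Few Demand Patterns: Tight Conditional Lower Bounds and the Role of Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A supplier who chooses among $M$ markets and plans production over $T$ periods faces an $\mathcal{NP}$-hard problem. Up to logarithmic factors, it can be solved in time $MT$ under seasonal demand and in time $M^2T$ under market-specific prices. We show that, assuming the Strong Exponential Time Hypothesis (SETH), neither bound can be improved by a polynomial factor. More generally, when demands are given as combinations of a fixed number $r$ of patterns, the bound $M^rT$ is optimal in this sense for every polynomial relation between $T$ and $M$. The hard instances have time-varying setup costs, although the relative variation can be arbitrarily small. For $r\ge2$ some variation is necessary: with a stationary setup cost, we solve the problem in time $M^{r-1}$ times a polynomial in $T$, $\log M$ and the bit length. Under SETH, the exponent $r-1$ is also optimal.

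## 1 Introduction

When production involves setup costs, the value of a market depends on which other markets share the setups. Van den Heuvel et al. (2007, 2012) study this interaction in the market selection problem (MSP), in which a supplier accepts or rejects each market and serves the accepted demand as in the model of Wagner and Whitin (1958). They show that deciding whether a profitable selection exists is strongly $\mathcal{NP}$-complete. Other work on the general problem includes an approximation algorithm for minimizing cost plus lost revenue (Geunes et al., 2011) and a decomposition method (Van den Heuvel et al., 2023).

The problem becomes tractable when the markets resemble each other. Van den Heuvel et al. (2007) solve the seasonal demand case in $\mathcal O(M(\log M+T\log T))$ time (their Section 4.1). They solve the case of market-specific prices in $\mathcal O(M^2(\log M+T\log T))$ time (their Theorem 4), building on Sharkey et al. (2011). Both algorithms list candidate selections and solve a lot-sizing problem from scratch for each one. Since these lot-sizing problems differ in only one or two parameters, one might hope to discard most candidates or to share work between them. We know of no polynomial improvement of either algorithm, and of no earlier result ruling one out.

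We show that, under SETH, no such improvement exists. The reason is that a lot-sizing problem can read the digits of the number of selected markets and evaluate a Boolean formula on them. Reading the digits is expensive, but the expense is concave and separable over market types. Suitable revenues therefore cancel it exactly, and the remaining profit counts satisfying assignments.

The closest earlier constructions are the parametric shortest path instances of Carstensen (1983), Mulmuley and Shah (2001) and, for planar graphs, Gajjar and Radhakrishnan (2019). From them we take the recursive use of a network together with its reversal, and the simulation of long arcs by convex step costs. Their theorems count optimal paths, which does not give a time bound for a problem with only polynomially many candidate selections. Our subroutines work whatever the initial content of their register, an idea from Ben-Or and Cleve (1992). Splitting the variables of a formula into groups follows Williams (2005).

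Our contributions are (i) a proof that, under SETH, the two algorithms above are optimal up to subpolynomial factors; (ii) the corresponding bound $M^rT$ for any fixed number $r$ of demand patterns, which also applies to approximating the profit; and (iii) an algorithm that lowers the exponent of $M$ to $r-1$ when $r\ge 2$ and the setup cost is stationary, with a matching lower bound on this exponent under SETH.

Section 2 defines the problem. Section 3 proves the lower bounds, Section 4 presents the algorithms, and Section 5 concludes.

## 2 Formal problem description

We number the periods $0,\dots,T-1$. The data are the following nonnegative integers:

- $R_m$: revenue of market $m$;
- $d^m_t$: demand of market $m$ in period $t$;
- $K_t,\ p_t,\ h_t$: setup, unit production and unit holding cost in period $t$.

Let $C(D)$ be the least cost of meeting a demand vector $D$, without capacities or backlogging. The MSP asks for a set $\mathcal M$ of markets that maximizes the profit
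$$\sum_{m\in\mathcal M}R_m-C\Big(\sum_{m\in\mathcal M}d^m\Big).$$
One value of $C$ can be computed in $\mathcal O(T\log T)$ operations (Wagelmans et al., 1992).

An instance has *rank $r$* if its demands are given in the factored form
$$d^m=\sum_{i=1}^r a_{m,i}\,\sigma^i,\qquad a_m\in\mathbb Z^r,\quad \sigma^i\in\mathbb Z^T .$$
Throughout, $r$ is a constant, so the input consists of $\mathcal O(M+T)$ integers. *Seasonal demand* is the case $r=1$. *Market-specific prices* is the rank 2 case $d^m_t=\alpha_t-\beta_t\pi_m$, where $\pi_m$ is the price in market $m$. As in Van den Heuvel et al. (2007), the revenues are separate inputs in both cases.

The notation $\mathcal O^*(\cdot)$ suppresses factors polynomial in $\log(MT)$ and in the bit length of the largest input number. SETH (Impagliazzo and Paturi, 2001) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $\mathcal O(2^{(1-\delta)N})$.

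## 3 Lower bounds and approximation results

The proof has four steps:

1. We construct a walk on the integers, with costs affine in a parameter, whose cheapest realization moves by a prescribed digit of that parameter.
2. We combine such walks to count satisfying assignments of a formula.
3. We turn the walks into production plans, and the parameters into numbers of selected markets.
4. We choose the sizes so that a faster algorithm for the MSP would contradict SETH.

### 3.1 Walks that read digits

Fix a constant integer $g\ge1$ and integers $b\ge2$, $n=b^g$ and $X\ge5^gb$. The parameter vector $s$ ranges over $\{0,\dots,n-1\}^r$.

A *program* of length $L$ is a sequence of $L$ steps. Each step assigns a cost to every pair of integers $x,x'\in[-X,X]$ with $|x-x'|=1$. This cost is an affine function of $s$ with integer coefficients. A *run* is a sequence of integer positions $x_0,\dots,x_L\in[-X,X]$ with $|x_l-x_{l-1}|=1$. Its cost is the sum over $l$ of the cost that step $l$ assigns to $(x_{l-1},x_l)$.

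A program of length $L$ is a *shift by $u(s)$ with value $G(s)$* if, for every $s$ and every start $x$ with $|x|+L\le X$,

- the least cost of a run from $x$ is $G(s)$, and
- every run of that cost ends at $x+u(s)$.

Reflecting all positions in $0$ turns it into a shift by $-u(s)$ with the same value.

We build programs by concatenating three kinds of pieces: single steps, *calls* and *charges*. A call is a copy of a shift. A charge adds an integer function of the current position to the cost, and is implemented as part of an adjacent step. The cost due to single steps and charges is the *direct cost*. The costs of the called shifts are multiplied by a common integer $W>2Z$, where $Z$ bounds the absolute direct cost over all runs and all $s$. A run is *faithful* if its part within each call is a cheapest run of that shift from the position where the call starts.

**Lemma 1** *Let such a program have length $L$, and let $|x|+L\le X$. Then every cheapest run from $x$ is faithful. Its cost is $W$ times the sum of the values of the calls, plus the least direct cost of a faithful run.*

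**Proof** In any run from $x$, a call of length $L'$ starts at a position $y$ with $|y|+L'\le X$, so the definition of a shift applies to it. In particular, a faithful run exists for every choice of directions in the single steps. Let $\Sigma$ be the sum of the values of the calls. A faithful run costs $W\Sigma$ plus its direct cost, and hence at most $W\Sigma+Z$. By integrality, any other run costs at least $W\Sigma+W-Z$, which is larger. □

For a single coordinate $s\in\{0,\dots,n-1\}$, write $s=\sum_{j=1}^gB_j\delta_j$, where $B_j=b^{g-j}$ and $\delta_j\in\{0,\dots,b-1\}$. The *centered digits* $u_j=2\delta_j-(b-1)$ lie in $U=\{-(b-1),-(b-3),\dots,b-1\}$ and satisfy
$$2s-n+1=\sum_{j=1}^gB_ju_j. \tag{1}$$

**Lemma 2** *For $j=1,\dots,g$ there is a shift $S_j$ by $u_j$ of length $5^{j-1}(b-1)$. Its costs depend only on the coordinate $s$, their coefficients are bounded by $(nX)^{\mathcal O(1)}$, and its value is concave in $s$.*

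**Proof** Put $\rho_j=2s-n+1-\sum_{i<j}B_iu_i$. By (1),
$$|\rho_j-B_ju_j|\le(b-1)\sum_{i>j}B_i=B_j-1.$$
The numbers $B_ju$ with $u\in U$ are spaced $2B_j$ apart. Hence $u_j$ is the unique minimizer over $U$ of $(B_ju-\rho_j)^2$, and therefore of
$$B_ju^2-2u(2s-n+1)+2u\sum_{i<j}B_iu_i. \tag{2}$$

Suppose that $S_1,\dots,S_{j-1}$ have been constructed. For $i<j$ and an integer $c$, the *probe* $(i,c)$ consists of four pieces:

- charge $-c$ times the square of the position;
- call $S_i$;
- charge $c$ times the square of the position;
- call the reflection of $S_i$.

A faithful run that enters the probe at $y$ also leaves it at $y$, and incurs direct cost $c(2yu_i+u_i^2)$.

The program $S_j$ has three parts:

(i) The probes $(i,-B_i)$ for all $i<j$.

(ii) Single steps $l=1,\dots,b-1$. Moving in direction $\eta\in\{-1,1\}$ in step $l$ costs $-2\eta(2s-n+1)$, plus $4B_j(2l-b)$ if $\eta=1$.

(iii) The probes $(i,B_i)$ for all $i<j$.

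Consider a faithful run from $x$ that moves up $\delta$ times in part (ii). Its total displacement is $u=2\delta-(b-1)\in U$. Since $4B_j(2l-b)$ increases with $l$, it is cheapest to move up in the first $\delta$ steps. Part (ii) then costs
$$B_j\big(u^2-(b-1)^2\big)-2u(2s-n+1).$$
Parts (i) and (iii) together have direct cost
$$\sum_{i<j}B_i\big(2(x+u)u_i+u_i^2-2xu_i-u_i^2\big)=2u\sum_{i<j}B_iu_i .$$
Thus the least direct cost for displacement $u$ equals (2) minus $B_j(b-1)^2$, independently of $x$. By Lemma 1, $S_j$ is a shift by $u_j$.

The lengths satisfy $L_j=b-1+4\sum_{i<j}L_i$, so $L_j=5^{j-1}(b-1)$. Each of the at most $g$ levels of nesting multiplies the coefficients by a number $W=(nX)^{\mathcal O(1)}$. Finally, the value is the minimum of the affine costs of all runs from $0$, so it is concave. □

### 3.2 Walks that evaluate a formula

Let $b=2^\nu$. Let $\varphi$ be a formula in conjunctive normal form with $|\varphi|\ge1$ clauses, each of at most $k$ literals, on $N=(rg+g')\nu$ variables. Set
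$$X=5^g|\varphi|\,b^k.$$
Form $rg$ groups of $\nu$ variables each. A vector $s$ assigns values to these variables: group $(i,j)$ receives the bits of the $j$th digit of $s_i$. Let $\mathrm{sat}(s)$ be the number of assignments $w$ to the remaining $g'\nu$ variables for which $(s,w)$ satisfies $\varphi$.

A *chain* is a list of programs, called *blocks*, each of positive even length at most $X$. Its value $\mathrm{Val}(s)$ is the sum, over the blocks, of the least cost of a run from $0$ to $0$.

**Lemma 3** *There is a chain of $b^{g'}$ blocks, with coefficients bounded by $(nX)^{\mathcal O(1)}$, such that*
$$\mathrm{Val}(s)=\sum_{i=1}^rG_i(s_i)-\mathrm{sat}(s),$$
*where each $G_i$ is concave and integer-valued.*

**Proof** We use one block for each $w$. The block starts with a single step that costs $-1$ upward and $0$ downward. Let $f\in\{-1,1\}$ be the resulting position.

The block then treats the clauses in turn. Suppose that a clause contains variables from $k'\le k$ groups, whose digits are $\delta^{(1)},\dots,\delta^{(k')}$. For $l=1,\dots,k'$, call the shift of Lemma 2 for the digit $\delta^{(l)}$ exactly $2b^{l-1}$ times. A faithful run is now at position
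$$f+4\sum_{l=1}^{k'}b^{l-1}\delta^{(l)}-2(b^{k'}-1).$$
This position determines $f$ and all $k'$ digits. Charge $1$ at the positions for which $f=1$ and the digits, together with $w$, falsify the clause. Charge $0$ elsewhere. Then call the reflected shifts equally often, which returns a faithful run to $f$.

The block ends with a single step of cost zero. Its length is even and at most
$$2+4|\varphi|\,5^{g-1}(b^k-1)\le X.$$

A faithful run with $f=-1$ has direct cost $0$. With $f=1$, its direct cost is the number of falsified clauses minus $1$. The least direct cost is therefore $-1$ if $(s,w)$ satisfies $\varphi$, and $0$ otherwise. In either case the last step can return to $0$.

Now apply Lemma 1 and sum over $w$. Each call contributes a positive multiple of a concave function of a single coordinate, and these contributions form the $G_i$. □

### 3.3 A special case of the MSP

Take the chain of Lemma 3 and let $L$ be its total length. Put
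$$q=2X+1,\qquad \kappa=\tfrac12q(q+1),\qquad T=L(2q+1),$$
and let $h_t=1$ and $p_t=0$ for all $t$.

All demands will be positive. A production plan $Y$ is then described by $0=\tau_0<\dots<\tau_J=T$, with setups in $\tau_0,\dots,\tau_{J-1}$ and subplan lengths $\lambda_j=\tau_j-\tau_{j-1}$. Its holding cost is the linear function
$$H_Y(D)=\sum_{j=1}^J\ \sum_{t=\tau_{j-1}}^{\tau_j-1}(t-\tau_{j-1})D_t,$$
and $|H_Y(D)|\le T^2\|D\|_\infty$.

We need two identities. Let $\mathbf 1$ be the all-ones vector. Since $\kappa+\frac12\lambda(\lambda-1)=q\lambda+\frac12(\lambda-q)(\lambda-q-1)$, we have
$$\kappa J+H_Y(\mathbf 1)=qT+\sum_{j=1}^J\tfrac12(\lambda_j-q)(\lambda_j-q-1). \tag{3}$$
Each term of the last sum is a nonnegative integer, and it vanishes exactly when $\lambda_j\in\{q,q+1\}$.

Next, let $E(0)=E(T)=0$ and define the *difference vector* of $E$ by $e_t=E(t+1)-E(t)$. Summation by parts gives
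$$H_Y(e)=\sum_tte_t-\sum_{j=1}^J\tau_{j-1}\big(E(\tau_j)-E(\tau_{j-1})\big)=\sum_tte_t+\sum_{j=1}^J\lambda_jE(\tau_j). \tag{4}$$

**Periods.** A *state* is a pair $(l,x)$ with $0\le l\le L$, $|x|\le X$ and $x\equiv l\pmod2$, where we require $x=0$ if a block starts or ends at $l$. A *move* joins states $(l-1,x)$ and $(l,x')$ with $|x-x'|=1$. Then $\mathrm{Val}(s)$ is the least cost of a path of moves from $(0,0)$ to $(L,0)$.

Assign to state $(l,x)$ the period $l(2q+1)+x$. Assign to each move the midpoint of the periods of its two states. This midpoint lies at distance $q+1$ from both states for an upward move, and at distance $q$ for a downward move. Call all these periods *usable*. A plan is *regular* if all $\tau_j$ are usable and all $\lambda_j\in\{q,q+1\}$.

Regular plans correspond exactly to paths from $(0,0)$ to $(L,0)$. To see this, write each usable period as $\iota(q+\frac12)+y$, with *layer* $\iota$ and *offset* $|y|\le X$. State $(l,x)$ has layer $2l$ and offset $x$. A move into it has layer $2l-1$ and offset $x\pm\frac12$.

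Because $q>2X$, the layers are disjoint. Moreover, two usable periods are at distance $q$ or $q+1$ exactly when their layers are consecutive and their offsets differ by $\frac12$. For a move with offset $y$, parity determines which of $y\pm\frac12$ is its tail and which is its head. Hence distinct moves have distinct periods, and a regular plan can enter a move only from its tail and leave it only to its head.

A regular plan has $2L$ subplans of total length $L(2q+1)$. It thus has $L$ subplans of each length, and
$$H_Y(\mathbf 1)=Lq^2. \tag{5}$$

**Demand patterns.** Let the move in period $t$ have cost $c^0_t+\sum_{i=1}^rc^i_ts_i$, and let $\lambda(t)\in\{q,q+1\}$ be its distance from its tail. For $i=0,\dots,r$, let $E^i(t)=2\kappa c^i_t/\lambda(t)$ in move periods and $E^i(t)=0$ elsewhere. These numbers are integers. Let $e^i$ be the difference vector of $E^i$. By (4), every regular plan satisfies
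$$H_Y(e^i)=\sum_tte^i_t+2\kappa\sum_{\text{moves }t\text{ of }Y}c^i_t. \tag{6}$$

Let $A\ge1$ be the least integer bounding all $2\kappa|c^i_t|$, so that $\|e^i\|_\infty\le2A$. Put
$$\mu=40AT^2,\qquad\Lambda=10r^2nT^2,\qquad V=\Lambda\mu,$$
$$\sigma^i=i\mu\mathbf 1+e^i\qquad(i=1,\dots,r).$$

For each $i$ we create $n-1$ markets of *type* $i$, all with demand $\sigma^i$. We add one *base market* with demand $d^0$, so that $M=1+r(n-1)$. The base demand and the setup costs come in two versions.

- *Version A (rank $r$).* Let $\omega=(\Lambda)$ if $r=1$, and $\omega=(2-\Lambda,\Lambda-1,0,\dots,0)$ otherwise. Then $\sum_ii\omega_i=\Lambda$ and $\sum_i|\omega_i|\le2\Lambda$. Set
$$d^0=\sum_{i=1}^r\omega_i\sigma^i=V\mathbf 1+\sum_{i=1}^r\omega_ie^i,$$
$$K_t=\kappa V+\begin{cases}0&\text{in state periods,}\\ 2\kappa\big(c^0_t-\sum_{i=1}^r\omega_ic^i_t\big)&\text{in move periods,}\\ V&\text{in unusable periods.}\end{cases}$$

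- *Version B (rank $r+1$, stationary costs).* Let $e^*$ be the difference vector of the indicator function of the unusable periods. Set
$$d^0=V(2\cdot\mathbf 1+e^*)+e^0,\qquad K_t=2\kappa V\ \text{ for all }t.$$

In Version A, the correction to $K_t$ in a move period is at most $3\Lambda A\le V$ in absolute value. In both versions, all demands are positive and all $K_t\ge V$.

Selecting the base market and $s_i$ markets of each type $i$ gives the demand $D(s)=d^0+\sum_is_i\sigma^i$.

**Lemma 4** *In both versions, and for all $s\in\{0,\dots,n-1\}^r$, every optimal plan for $D(s)$ is regular, and*
$$C(D(s))=\theta(s)+2\kappa\,\mathrm{Val}(s)$$
*for an affine function $\theta$ with integer coefficients.*

**Proof** We write the cost of a plan $Y$ as
$$\text{constant}+V\cdot\mathrm{pen}(Y)+\mathrm{rem}(Y,s),$$
where $\mathrm{pen}(Y)$ is a nonnegative integer that vanishes exactly on regular plans.

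In Version A, let $\mathrm{pen}(Y)$ be the last sum in (3) plus the number of setups in unusable periods. Then
$$\mathrm{rem}(Y,s)=2\kappa\sum_{\text{moves }t\text{ of }Y}\Big(c^0_t-\sum_i\omega_ic^i_t\Big)+H_Y\Big(\sum_i\omega_ie^i+\sum_is_i\sigma^i\Big),$$
where the first sum is over the setups of $Y$ that fall in move periods.

In Version B, let $\mathrm{pen}(Y)$ be twice the last sum in (3), plus the sum of $\lambda_j$ over all $j$ with $\tau_j$ unusable. By (3) and (4),
$$\mathrm{rem}(Y,s)=H_Y\Big(e^0+\sum_is_i\sigma^i\Big).$$

Since $\|\sum_is_i\sigma^i\|_\infty\le2r^2n\mu$, in both versions
$$|\mathrm{rem}(Y,s)|\le3\Lambda AT+T^2\big(4\Lambda A+2r^2n\mu\big)\le\tfrac7{40}V+\tfrac15V<\tfrac12V .$$
Hence every regular plan is cheaper than every other plan.

For regular $Y$, substitute (5) and (6). The terms $\omega_ic^i_t$ in Version A cancel, and in both versions
$$\mathrm{rem}(Y,s)=2\kappa\sum_{\text{moves }t\text{ of }Y}\Big(c^0_t+\sum_ic^i_ts_i\Big)+\sum_is_i\Big(i\mu Lq^2+\sum_tte^i_t\Big)+\text{constant}.$$
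The first sum is the cost of the path corresponding to $Y$, and the other terms do not depend on $Y$. □

**Revenues.** By Lemmas 3 and 4,
$$C(D(s))=\Phi_0+\sum_{i=1}^r\Phi_i(s_i)-2\kappa\,\mathrm{sat}(s), \tag{7}$$
where $\Phi_0$ is an integer and each $\Phi_i$ is concave and integer-valued, with $\Phi_i(0)=0$. Give the base market revenue $\Phi_0$. Give the $j$th market of type $i$ revenue
$$R_{i,j}=\Phi_i(j)-\Phi_i(j-1).$$

**Theorem 1** *In both versions all revenues are positive, and the optimal profit equals $2\kappa\max_s\mathrm{sat}(s)$. In particular, it is positive if and only if $\varphi$ is satisfiable.*

**Proof** By (7), $\Phi_0\ge C(d^0)>0$.

To bound $R_{i,j}$, take vectors $s$ and $s'$ that differ only in coordinate $i$, with $s_i=j-1$ and $s'_i=j$. Let $Y$ and $Y'$ be optimal for $D(s)$ and $D(s')$. Then
$$H_{Y'}(\sigma^i)\le C(D(s'))-C(D(s))\le H_Y(\sigma^i).$$
Both plans are regular, so by (5) both bounds are within $2ALq^2$ of $i\mu Lq^2$. There are at most $L/2$ blocks, so $0\le2\kappa\,\mathrm{sat}(\cdot)\le Lq^2$. Now (7) yields
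$$|R_{i,j}-i\mu Lq^2|\le(2A+1)Lq^2,$$
and hence $0<R_{i,j}\le2r\mu T^2$.

There are three kinds of selections.

- *The empty selection* has profit $0$.
- *A nonempty selection without the base market* has revenue at most $rn\cdot2r\mu T^2=V/5$. It needs a setup, which costs at least $V$, so its profit is negative.
- *A selection with the base market and $s_i$ markets of each type $i$* has cost $C(D(s))$. By concavity, $R_{i,j}$ is nonincreasing in $j$. The largest revenue of such a selection is therefore $\Phi_0+\sum_i\Phi_i(s_i)$, and by (7) the largest profit is $2\kappa\,\mathrm{sat}(s)$.

Taking the maximum proves the theorem. □

### 3.4 Reduction from $k$-SAT

**Theorem 2** *Assume SETH, and fix $r\ge1$ and $\gamma,\varepsilon,\zeta>0$. For neither of the following classes can the existence of a selection with positive profit be decided in time $\mathcal O^*(M^{r+\gamma-\varepsilon})$:*

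*(a) instances of rank $r$ with $T\le M^\gamma$, $h_t=1$, $p_t=0$ and $\max_tK_t\le(1+\zeta)\min_tK_t$;*

*(b) instances of rank $r+1$ with $T\le M^\gamma$, $h_t=1$, $p_t=0$ and a stationary setup cost.*

*For $r=1$, part (a) holds for seasonal demand in which all markets but one have the same volume. For $r=2$, it holds for market-specific prices with all $\beta_t>0$ and only three distinct prices.*

**Proof** We may assume that $\varepsilon\le\min\{1,\gamma/2\}$. Suppose that such an algorithm exists, and fix any $k$. Choose the constants
$$g=\lceil(4k+4)/\varepsilon\rceil,\qquad g'=\lfloor\gamma g\rfloor-2k-1>0.$$
Given an instance $\varphi$ of $k$-SAT, remove repeated clauses, so that $|\varphi|=\mathcal O(N^k)$. Add fewer than $rg+g'$ unused variables to obtain $N=(rg+g')\nu$. Construct Version A for part (a) and Version B for part (b). By Theorem 1, the supposed algorithm decides whether $\varphi$ is satisfiable, provided that the instance belongs to the stated class.

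*Membership of the class.* We have $n\le M\le rn$. Since $b=2^\nu$ is exponential in $N$, for large $N$
$$T\le b^{g'}X(4X+3)\le7\cdot25^g|\varphi|^2\,b^{g'+2k}\le b^{g'+2k+1}\le n^\gamma\le M^\gamma .$$
In Version A all setup costs lie between $(\kappa-1)V$ and $(\kappa+1)V$, and $\kappa$ tends to infinity with $N$.

For $r=1$, the demands in Version A are $\sigma^1$ and $\Lambda\sigma^1$. For $r=2$, put $\beta=\sigma^2-\sigma^1>0$ and $\alpha=d^0+\beta$. Since $d^0=\sigma^1+(\Lambda-1)\beta$, we obtain
$$d^0=\alpha-\beta,\qquad\sigma^2=\alpha-(\Lambda-1)\beta,\qquad\sigma^1=\alpha-\Lambda\beta .$$

*Time for the construction.* All numbers have $\mathcal O(N)$ bits. The shifts $S_j$ can be tabulated, and their values computed by dynamic programming at all $n$ arguments, in $\mathcal O(nX^2)$ operations. Every block makes the same calls, so this gives the functions $G_i$. The demand patterns, the setup costs and $\theta$ take $T\cdot N^{\mathcal O(1)}$ further time. Since $nX^2\le n^{1+\varepsilon/2}N^{\mathcal O(1)}$ and $T\le n^\gamma$, the construction takes at most $n^{r+\gamma-\varepsilon}N^{\mathcal O(1)}$ time.

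*Total time.* The supposed algorithm runs within the same bound. Moreover,
$$g(r+\gamma-\varepsilon)\le rg+g'+2k+2-\varepsilon g\le rg+g'-\varepsilon g/2 .$$
Using $b^{rg+g'}=2^N$ and $n\ge2^{N/(r+\gamma)}$, we find
$$n^{r+\gamma-\varepsilon}\le2^Nn^{-\varepsilon/2}\le2^{\left(1-\frac{\varepsilon}{2(r+\gamma)}\right)N}.$$
The saving in the exponent does not depend on $k$, which contradicts SETH. □

### 3.5 Approximation results

Van den Heuvel et al. (2007, Theorem 3) observe that any constant-factor approximation of the profit distinguishes a zero optimum from a positive one. The same observation applies here.

**Theorem 3** *Assume SETH, and fix $r\ge1$ and $c,\varepsilon>0$. No algorithm that guarantees a fixed positive fraction of the optimal profit on instances of rank $r$ runs in time $\mathcal O^*(M^{r-\varepsilon}T^c)$ or in time $\mathcal O^*(M^rT^{1-\varepsilon})$. This includes seasonal demand ($r=1$) and market-specific prices ($r=2$). The same two running times are impossible for instances of rank $r+1$ with stationary costs.*

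**Proof** Such an algorithm returns a profitable selection whenever one exists, and one lot-sizing computation evaluates that selection. For the first running time, apply Theorem 2 with $\gamma=\varepsilon/(2c)$. For the second, apply it with $\gamma=1$. □

## 4 Matching algorithms

In this section $r\ge2$, and the production and holding costs are arbitrary. Section 4.1 is a standard enumeration (compare Onn and Rothblum, 2004), included to show that Theorem 2(a) is tight for every $r$. Section 4.2 saves a factor $M$ when the setup cost is stationary, at the price of a higher power of $T$.

### 4.1 Arbitrary setup costs

For a set $Y$ of setup periods, let $\chi_t(Y)$ be the unit cost of serving period $t$ from the last setup at or before $t$. If there is no such setup, let $\chi_t(Y)=1+\max_mR_m$. Define $v(Y)\in\mathbb Z^r$ by $v_i(Y)=\sum_t\chi_t(Y)\sigma^i_t$.

Then $a_m\cdot v(Y)$ is the variable cost of market $m$ if $Y$ can serve that market, and it exceeds $R_m$ otherwise. By the zero-inventory property, the optimal profit is
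$$\max_Y\Big\{F(v(Y))-\sum_{t\in Y}K_t\Big\},\qquad\text{where } F(v)=\sum_{m=1}^M(R_m-a_m\cdot v)^+ . \tag{8}$$
If $Y$ attains this maximum, then $\mathcal M(Y)=\{m:a_m\cdot v(Y)<R_m\}$ is an optimal selection.

We remove degeneracies by a perturbation in the manner of Emiris and Canny (1995). Let $Q\in(M,2M]$ be a prime, and let $\bar v$ be an integer of bit length $\mathcal O^*(1)$ that bounds all $|v_i(Y)|$. Define
$$\psi_m(v)=Q(1+r\bar v)(2R_m-1-2a_m\cdot v)+\sum_{i=1}^r(m^{i-1}\bmod Q)\,v_i+(m^r\bmod Q).$$
At $v=v(Y)$, the first term is an odd multiple of $Q(1+r\bar v)$, and the rest is smaller than $Q(1+r\bar v)$ in absolute value. Hence $\psi_m(v(Y))$ is positive for $m\in\mathcal M(Y)$ and negative otherwise.

Modulo $Q$, the coefficients of $\psi_m$ form the Vandermonde row $(1,m,\dots,m^r)$. Thus any $r$ or fewer of the hyperplanes $\mathcal H_m=\{v:\psi_m(v)=0\}$ have independent normals, and no point lies on $r+1$ of them.

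**Theorem 4** *For fixed $r\ge2$, the MSP of rank $r$ can be solved in time $\mathcal O^*(M^rT)$.*

**Proof** An arrangement of $M$ hyperplanes in $\mathbb R^r$ has $\mathcal O(M^r)$ faces and can be constructed in $\mathcal O(M^r)$ operations (Edelsbrunner et al., 1986, 1993). Each cell defines the selection $\{m:\psi_m>0\}$, and one of these selections is optimal. Adjacent cells differ in one market. We can therefore traverse the cells while maintaining the sum of $(a_m,R_m)$ over the selection, and solve one lot-sizing problem per cell. □

### 4.2 Stationary setup cost

If $K_t=K$, the setup cost of a plan takes only $T+1$ values. For each of them, the relevant points $v(Y)$ lie on the boundary of one polytope. A convex surface is known to meet only $\mathcal O(M^{r-1})$ cells of an arrangement (see Aronov et al., 1993). We find the cells that we need without listing the vertices of the polytope.

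**Theorem 5** *For fixed $r\ge2$, the MSP of rank $r$ with a stationary setup cost can be solved in time $\mathcal O^*(M^{r-1}T^{\mathcal O(1)})$. In particular, with market-specific prices and a stationary setup cost it can be solved in time $\mathcal O^*(MT^{\mathcal O(1)})$.*

**Proof** For $j=0,\dots,T$, let $P_j=\mathrm{conv}\{v(Y):|Y|=j\}$. Plans with $j$ setups are paths in an acyclic network whose nodes record a period and the number of setups so far, and $v(Y)$ is additive along these paths. Hence $P_j$ is a linear image of a flow polytope of size $T^{\mathcal O(1)}$.

For every set $I$ of at most $r-1$ markets, let
$$P_{j,I}=P_j\cap\bigcap_{m\in I}\mathcal H_m .$$
If this polytope is nonempty, compute its lexicographically smallest and largest points by linear programming, and call them *marked*. There are $\mathcal O(M^{r-1}T)$ marked points.

The *candidates* of a marked point $z$ are the selections that contain all $m$ with $\psi_m(z)>0$ and no $m$ with $\psi_m(z)<0$. Each marked point has at most $2^r$ candidates.

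We first show that some candidate is optimal. Let $Y$ attain (8), and let $j=|Y|$. Since $F$ is convex and all plans with $j$ setups have the same setup cost, we may assume that $v(Y)$ is a vertex of $P_j$. Let $\Gamma$ be the closure of the cell containing $v(Y)$. Then $\mathcal M(Y)$ is a candidate of every marked point in $\Gamma$, so it suffices to find one such point.

Choose $I$ maximal subject to two conditions: $|I|\le r-1$, and $\Gamma$ contains a vertex $z$ of $P_{j,I}$. The empty set satisfies both, so $I$ exists.

- *Case $|I|=r-1$.* Here $P_{j,I}$ is a point or a segment, so $z$ is marked.
- *Case $|I|<r-1$.* By maximality, $z$ lies on no $\mathcal H_m$ with $m\notin I$. Walk along edges of $P_{j,I}$ from $z$ to the lexicographically smallest point. Suppose that the walk meets such a hyperplane, and let $z'\in\mathcal H_m$ be the first point at which it does. Then $z'\in\Gamma$, and the edge by which the walk arrives meets $\mathcal H_m$ only in $z'$. So $z'$ is a vertex of $P_{j,I\cup\{m\}}$, contradicting maximality. The walk therefore stays in $\Gamma$, and it ends at a marked point.

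It remains to compute the sum of $(a_m,R_m)$ over each candidate without spending $M$ operations per marked point. The $\mathcal O(M^{r-2}T)$ points that come from sets with $|I|\le r-2$ can be treated directly. Group the others by $j$ and $I'=I\setminus\{\max I\}$. This gives $\mathcal O(M^{r-2}T)$ groups of at most $2M$ points each.

The points of a group lie in the two-dimensional plane $\bigcap_{m\in I'}\mathcal H_m$. Each is an endpoint of the intersection of $P_{j,I'}$ with a line in this plane. Hence all of them lie on the boundary of their convex hull within the plane. Remove duplicates and sort the points along this boundary, or along their common line if they are collinear.

For each $m$, the points with $\psi_m>0$ form a cyclic interval in this order, and so do the points with $\psi_m<0$. Both intervals can be found by binary search on the convex polygon. Prefix sums then give, for every point $z$ of the group, the sum of $(a_m,R_m)$ over all $m$ with $\psi_m(z)>0$. The pairs $(m,z)$ with $\psi_m(z)=0$ are listed explicitly, as there are at most $r$ of them per point.

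Each group thus takes $\mathcal O(M\log M)$ arithmetic operations on numbers of bit length $\mathcal O^*(T^{\mathcal O(1)})$. Finally, we solve one lot-sizing problem per candidate and return the best selection. □

## 5 Summary and concluding remarks

Under SETH, solving one lot-sizing problem per candidate selection is optimal, up to subpolynomial factors, for seasonal demand, for market-specific prices, and for every fixed rank $r$. This remains true if we only want a fixed fraction of the optimal profit.

Among algorithms that are polynomial in $T$, and again under SETH, the best exponent of $M$ is $r$ in general and $r-1$ when $r\ge2$ and the setup cost is stationary. An arbitrarily small relative variation in the setup costs restores the exponent $r$.

Two questions remain open. We have not determined the best power of $T$ in the stationary case, where Theorem 5 uses linear programming and Theorem 2(b) only excludes polynomial improvements on $M^{r-1}T$. Also, our instances use the freedom to set revenues independently of demands. We do not know whether the quadratic bound for market-specific prices persists when $R_m=\pi_m\sum_td^m_t$.
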